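# Wilks phenomenon for additive models with many covariates estimated via simplified smooth backfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized likelihood ratio (GLR) and loss function (LF) tests for one component of an additive model fitted by simplified smooth backfitting. The existing theory (Chatla, 2022) treats a fixed number of covariates and local polynomials of degree at most three. We prove that both statistics are asymptotically rescaled chi-squared even when the number of covariates grows and the nuisance fit uses a positive fraction of the $n$ degrees of freedom. Sparsity is not assumed, boundary points are included, and the polynomial degree is arbitrary. We compute the scaling constants in this regime. They reduce to the classical kernel constants when $\sum_jh_j^{-1}=o(nh_d^{1/2})$, and this threshold cannot be improved. We also give a bandwidth condition with a sharp exponent under which the nuisance bias is negligible. Both tests attain the univariate optimal rate, and the LF test is the more efficient one for every polynomial degree.

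*Keywords:* Diverging dimension, Generalized likelihood ratio, Local polynomial regression, Loss function, Wilks phenomenon

## 1 Introduction

Additive regression gives each covariate its own nonparametric effect while requiring only univariate smoothing. Given independent and identically distributed observations, we work with the model

$$Y_i=\alpha_0+\sum_{j=1}^d m_j(X_{ij})+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $X_{ij}\in[0,1]$ and $Em_j(X_j)=0$. The dimension $d\ge2$, the components and the law of the covariates may all change with $n$. The testing problem is

$$H_0:m_d=0\qquad\text{against}\qquad H_1:m_d\ne0.\tag{2}$$

Fan and Jiang (2005) applied the GLR principle of Fan, Zhang and Zhang (2001) to (2), using classical backfitting. They found a Wilks phenomenon: the limiting null law is free of the nuisance functions. Chatla (2022), the work closest to ours, used instead the simplified smooth backfitting of Huang and Yu (2019). He also extended the LF test of Hong and Lee (2013) to additive models. His efficiency comparison covers local constant fits, and higher degrees were left open. Other tests based on smooth backfitting are due to Mammen and Sperlich (2022), Kim and Choi (2026) and Bai et al. (2026). All these papers keep $d$ fixed.

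For growing $d$, Gregory, Mammen and Wahl (2021) and Lee et al. (2024) give pointwise inference under sparsity. Kotekal and Gao (2023) study detection of sparse additive signals. Jirak, Meister and Rohde (2026) prove asymptotic equivalence results for slowly growing $d$. For least squares projections with many regressors, the need for degrees-of-freedom corrections is known (Calhoun, 2011; Anatolyev, 2012; Korolev, 2018). Rescaled limits and dimension thresholds are also known for parametric likelihood ratios (Sur, Chen and Candès, 2019; He et al., 2021). These results do not cover the statistics considered here, whose smoothers are not projections and whose number of tested directions diverges.

Our contributions are the following.

- Theorems 1 and 2 establish the Wilks phenomenon with nuisance degrees of freedom of order up to $n$. For the GLR test and the quadratic loss, the tested bandwidth need only satisfy $nh_d/\log^2n\to\infty$. Chatla (2022) requires $nh_j^2/\log^2n\to\infty$ for every $j$.
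- Theorem 3 evaluates the scaling constants, and Theorem 4 finds the dimension at which the classical constants fail.
- Theorem 5 shows that our bias exponent is sharp. It also shows that the bandwidth condition of Chatla (2022) needs a correction.
- Theorems 6 and 7 give the power and the relative efficiency for all polynomial degrees.

Section 2 describes the estimator and Section 3 the statistics. Section 4 states the results. Section 5 evaluates the constants for the Epanechnikov kernel, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2 Simplified Smooth Backfitting

### 2.1 Smoother Matrix

For a kernel $K$ and $z,x\in[0,1]$, put $K_h(z,x)=K\{(z-x)/h\}/\int_0^1K\{(w-x)/h\}\,dw$. Covariate $j$ has bandwidth $h_j$ and degree $p_j$. Let

$$v_j(z,x)=\big(\{(x-z)/h_j\}^k\big)_{k=0}^{p_j},\qquad \kappa_{j,x}(z)=K_{h_j}(z,x)v_j(z,x).$$

For $\beta\in L^2([0,1];\mathbb R^{p_j+1})$, define

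$$(Z_j\beta)_i=n^{-1/2}\langle\kappa_{j,X_{ij}},\beta\rangle,\qquad \hat M_j(z)=\frac1n\sum_iK_{h_j}(z,X_{ij})v_j(z,X_{ij})v_j(z,X_{ij})^T.$$

We regard $\hat M_j$ as a multiplication operator. The smoother of Huang and Chen (2008) is the $n\times n$ matrix $H_j=Z_j\hat M_j^-Z_j^*$, where $\hat M_j^-$ is the pointwise Moore–Penrose inverse.

Put $P_j=\hat M_j-Z_j^*Z_j$. Then $\langle\beta,P_j\beta\rangle$ is the average over $i$ of the variance of $\beta(z)^Tv_j(z,X_{ij})$ when $z$ has density $K_{h_j}(\cdot,X_{ij})$. Hence $P_j\ge0$ and $0\le H_j\le I$.

Write $h=h_d$, $p=p_d$ and $N=\sum_{j=1}^dh_j^{-1}$. Let $\varphi(\omega)$ be the squared norm of the projection of $u\mapsto e^{i\omega u}$ onto the polynomials of degree at most $p$ in $L^2(K(u)du)$. Set

$$I_k=\frac1{2\pi}\int\varphi(\omega)^k\,d\omega.$$

The function $\varphi$ is continuous and integrable, with $\varphi(0)=1$ and $0\le\varphi<1$ elsewhere. Consequently $I_1>I_2>I_3>I_4$ and $I_1I_3>I_2^2$.

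### 2.2 Estimation

Let $y=(Y_1,\dots,Y_n)^T$. Simplified smooth backfitting solves the normal equations

$$\hat m_j=H_j\Big(y-\sum_{l\ne j}\hat m_l\Big),\tag{3}$$

with the intercept absorbed in the components. These equations are solvable for all symmetric smoothers with eigenvalues in $[0,1]$ (Buja, Hastie and Tibshirani, 1989, Theorem 2). Their solutions correspond to the minimizers of

$$J(y,\beta)=\Big\|y-\sum_jZ_j\beta_j\Big\|^2+\sum_j\langle\beta_j,P_j\beta_j\rangle,\tag{4}$$

which is the criterion of Mammen, Linton and Nielsen (1999) up to scaling. By Lemma 1, the residual vector is unique even under exact concurvity.

Let $Ry$ be the residual when covariates $1,\dots,d-1$ are fitted, and $R_1y$ the residual when all $d$ are fitted. Define

$$S=I-R,\qquad\Delta=R-R_1,\qquad C=R^2-R_1^2,\qquad D=R_1^2.$$

## 3 Test Statistics

For a symmetric matrix $A$, let $\mathcal T_A=n\,y^TAy/y^TDy$, and put

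$$\mu_A=\frac{n\operatorname{tr}A}{\operatorname{tr}D},\qquad\sigma_A^2=\frac{2n^2\operatorname{tr}A^2}{(\operatorname{tr}D)^2},\qquad r_A=\frac{2\mu_A}{\sigma_A^2},\qquad\nu_A=\frac{(\operatorname{tr}A)^2}{\operatorname{tr}A^2}.$$

These quantities are computed from the covariates alone. The level $\alpha$ test rejects when $\mathcal T_A>\mu_A+z_\alpha\sigma_A$, where $z_\alpha$ is the upper standard normal quantile.

### 3.1 The Generalized Likelihood Ratio Test

With $RSS_0=\|Ry\|^2$ and $RSS_1=\|R_1y\|^2$, we use the ratio form of the statistic analysed by Chatla (2022):

$$\lambda_n=\frac n2\,\frac{RSS_0-RSS_1}{RSS_1}=\frac12\mathcal T_C.$$

### 3.2 The Loss Function Test

The two fitted vectors differ by $\Delta y$. For a loss $L$, scaled so that $L''(0)=2$, let

$$q_n=\frac{\sum_iL\{(\Delta y)_i\}}{RSS_1/n}.$$

The quadratic loss $L(z)=z^2$ gives $q_n=\mathcal T_{\Delta^2}$.

## 4 Asymptotic Results

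Write $W=(X_1,\dots,X_{d-1})$, and let $\mathcal X$ denote all observed covariates. The constant $c>0$ and the constants implicit in $\lesssim$ and $\asymp$ do not depend on $n$ or $d$.

For $s>0$, let $[g]_s$ be the Hölder constant of order $s-\lceil s\rceil+1$ of the derivative $g^{(\lceil s\rceil-1)}$. Let $\vartheta\in[1,d-1]$ be the smallest number such that $\operatorname{var}\sum_{j<d}g_j(X_j)\le\vartheta\sum_{j<d}\operatorname{var}g_j(X_j)$ for all $g_j$. For exponents $0<s_j\le p_j+1$, set

$$b_n^2=\vartheta\sum_{j<d}[m_j]_{s_j}^2h_j^{2s_j}.$$

**(A1)** The conditional density of $X_d$ given $W$ satisfies $c\le f(x|w)\le1/c$ on $[0,1]$.

**(A2)** The kernel is a symmetric Lipschitz density supported on $[-1,1]$. The $p_j$ are bounded, $p$ is fixed, and $h_j\le1/4$. Moreover $h\to0$, $nh/\log^2n\to\infty$ and $P(\operatorname{tr}R\ge cn)\to1$.

**(A3)** We have $b_n^2=o(h^{1/2})$, and at least one of the following holds.

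- (a) $X_d$ is independent of $W$.
- (b) $nb_n^2h^{1/2}\to0$.
- (c) The densities of $X_1,\dots,X_{d-1}$ lie in $[c,1/c]$, we have $\operatorname{var}\sum_{j<d}g_j(X_j)\ge c\sum_{j<d}\operatorname{var}g_j(X_j)$ for all $g_j$, and
$$N\log n=o(n),\qquad(N+n\gamma_n^2)\,b_n^2h^{1/2}\to0.$$
Here $\gamma_n^2=\vartheta\sum_{j<d}\sup_x[a_{x,j}]_{s_j'}^2h_j^{2s_j'}$ with $0<s_j'\le p_j+1$, and $a_x=\sum_ja_{x,j}$ is the $L^2$ projection of $f(x|W)$ onto the additive functions of $W$.

**(A4)** The errors are independent of the covariates and have a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment.

**(A5)** The loss $L\ge0$ is bounded on bounded sets, and $|L(z)-z^2|\lesssim|z|^3$ near zero.

**(A6)** The functions $f(\cdot|w)$ are Lipschitz, uniformly in $w$ and $n$.

By Lemma 1, the trace condition in (A2) holds whenever $2\|K\|_\infty\sum_{j<d}(p_j+1)/h_j\le(1-c)n$. Cases (a) and (b) of (A3) allow any joint law of $W$. For example, suppose that the $[m_j]_s$ are uniformly bounded and $s>3/(2\varepsilon)$. Then (b) permits $d\asymp n^{1-\varepsilon}$, with $h_j\asymp d/n$ and $p_j\ge s-1$ for $j<d$.

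### 4.1 Asymptotic Null Distributions of GLR and LF Tests

**Theorem 1 (GLR test).** *Assume (A1)–(A4) and $H_0$. For $A=C$,*

$$\sup_t\Big|P\Big\{\frac{\mathcal T_A-\mu_A}{\sigma_A}\le t\,\Big|\,\mathcal X\Big\}-\Phi(t)\Big|\xrightarrow{p}0.\tag{5}$$

*Moreover $\nu_A\asymp1/h$ with probability tending to one, and*

$$\sup_t\big|P(r_A\mathcal T_A\le t\mid\mathcal X)-P(\chi^2_{\nu_A}\le t\mid\mathcal X)\big|\xrightarrow{p}0.\tag{6}$$

**Theorem 2 (LF test).** *Under the same conditions, these conclusions hold for $A=\Delta^2$. They remain true with $q_n$ in place of $\mathcal T_{\Delta^2}$ if (A5) holds, $nh^2\to\infty$, and either $L(z)\lesssim z^2$ on $\mathbb R$ or $\max_iS_{ii}=O_p(h^{1/2})$. The last condition holds under (A3)(c) when $N=O(nh^{1/2})$.*

**Remark 1.** Let $d$ be fixed, with a common bandwidth and bounded $[m_j]_s$. Suppose that the joint density is bounded away from zero and infinity, and that the bivariate densities $f_{jl}$ are Hölder of order $s'$. Take $s,s'\le\min_jp_j+1$. Up to a constant,

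$$a_{x,j}(w)=\Big\{f_{jd}(w,x)-\sum_{l\ne j,\,l<d}\int a_{x,l}(w')f_{jl}(w,w')\,dw'\Big\}\Big/f_{X_j}(w),$$

so $\gamma_n\lesssim h^{s'}$. Thus (A3) holds when $s>1/4$ and

$$nh^{2(s+s')+1/2}\to0.\tag{7}$$

In particular, local linear fits with $s=2$, $h\asymp n^{-1/5}$ and Lipschitz densities need no undersmoothing. Products of two approximation errors, as in (7), occur in partially linear estimation (Speckman, 1988) and in the estimation of additive components (Wahl, 2014).

To evaluate the constants, define

$$t_k(x)=\frac{\sum_i(R^k)_{ii}f(x|W_i)}{\sum_if(x|W_i)},\qquad\psi(x,\omega)=\frac{\varphi(\omega)}{1-\{1-t_1(x)\}\varphi(\omega)},$$

and write $\langle F\rangle=(2\pi h)^{-1}\int_0^1\!\int F(x,\omega)\,d\omega\,dx$.

**Theorem 3 (Scaling constants).** *Assume (A1), (A2) and (A6). Up to errors $O_p\{1+(nh^2)^{-1}\}$,*

$$\operatorname{tr}\Delta^2=\langle t_2^2\psi^2\rangle,\qquad\operatorname{tr}\Delta^4=\langle t_2^4\psi^4\rangle,\qquad\operatorname{tr}C=\langle2t_3\psi-t_2^2\psi^2\rangle,$$

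$$\operatorname{tr}C^2=\langle2(t_3^2+t_2t_4)\psi^2-4t_2^2t_3\psi^3+t_2^4\psi^4\rangle.$$

*Also $\operatorname{tr}D=\operatorname{tr}R^2+O(1/h)$.*

If $X_d$ is independent of $W$, then $t_k=n^{-1}\operatorname{tr}R^k$, so the nuisance fit enters through four numbers only. Setting every $t_k=1$ gives the classical constants

$$\mu_C^0=\frac{2I_1-I_2}h,\quad(\sigma_C^0)^2=\frac{2(4I_2-4I_3+I_4)}h,\quad\mu^0_{\Delta^2}=\frac{I_2}h,\quad(\sigma^0_{\Delta^2})^2=\frac{2I_4}h.$$

The means agree with those of Chatla (2022). The closed forms printed there for the variances are half of ours.

**Theorem 4 (Dimension threshold).** *Assume (A1)–(A4), (A6) and $H_0$, and let $A\in\{C,\Delta^2\}$.*

*(i) If $N=o(nh^{1/2})$, then (5) holds with $(\mu_A^0,\sigma_A^0)$ in place of $(\mu_A,\sigma_A)$.*

*(ii) Let the covariates be independent and uniform, with $h_j=h$ and $p_j=p$ for all $j$. If $d\to\infty$ and $d=o(nh)$, then $\sigma_A/\sigma_A^0\xrightarrow{p}1$ and*

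$$\mu_A=\mu_A^0+\{c_A+o_p(1)\}\frac d{nh^2},$$

*where*

$$c_C=8I_1I_2-2I_1^2-I_2^2-4I_1I_3,\qquad c_{\Delta^2}=2I_1I_3-2I_1I_2+I_2^2.$$

*If $I_2\ge2I_1/3$, both constants are positive. The conclusion of (i) then holds if and only if $d=o(nh^{3/2})$. If in this case $d/(nh^{3/2})\to\infty$, the classically calibrated tests have size tending to one.*

The next result shows that the exponent in (7) cannot be improved.

**Theorem 5 (Bandwidth threshold).** *Let $d=2$, $h_1=h$ and $p_1=p\ge1$. Assume (A2), (A4) and $H_0$, and use the quadratic loss. Let $X_1$ be uniform and $f(x|w)=1+u(w)(x-1/2)$.*

*(i) Let $1/4<s\le p+1$ and $0<s'\le p+1$. Take $m_1(w)=h^s\cos(2\pi\ell w)$ and $u(w)=h^{s'}\cos(2\pi\ell w)$, where $\ell=\lceil\omega_0/h\rceil$ and $\omega_0$ is a large constant. Then $[m_1]_s$ and $[u]_{s'}$ are bounded. For each of the two statistics, (5) holds if and only if (7) holds.*

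*(ii) Take $m_1(w)=u(w)=w^{p+1}-1/(p+2)$. If $nh^{4(p+1)+1/2}\to\infty$, the size of the LF test tends to one and that of the GLR test tends to zero.*

**Remark 2.** Theorems 1 and 2 of Chatla (2022) state chi-squared limits under $nh_j^{4(p_j+1)}h_d\to0$. That condition compares the bias with the mean of the statistic, whereas valid critical values require a comparison with its standard deviation. For $p=1$ and $h=n^{-\omega}$ with $1/9<\omega<2/17$, the example in (ii) satisfies that condition, yet neither test has asymptotic size $\alpha$. The same is true with the classical constants, by the proof of Theorem 4(i).

### 4.2 Power of GLR and LF Tests

In this subsection the loss is quadratic. Consider alternatives $m_d=g_n$ with $Eg_n(X_d)=0$. Put $\rho_n^2=Eg_n^2(X_d)$ and $g=(g_n(X_{id}))_{i\le n}$. Theorem 6 does not require the condition $E\{g_n(X_d)|W\}=0$ used by Chatla (2022).

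**Theorem 6.** *Assume (A1)–(A4), and let $A\in\{C,\Delta^2\}$.*

*(i) Suppose that $n\rho_n^2h^{1/2}=O(1)$ and $n[g_n]_s^2h^{2s+1/2}\to0$ for some $s\le p+1$. Then the conditional power is*

$$1-\Phi\Big(z_\alpha-\frac{\|Rg\|^2}{\sigma^2(2\operatorname{tr}A^2)^{1/2}}\Big)+o_p(1).$$

*(ii) Let $1/4<s\le p+1$ and $h\asymp n^{-2/(4s+1)}$. The power tends to one along every sequence with $\|g_n\|_\infty+[g_n]_s=O(1)$ and $\rho_nn^{2s/(4s+1)}\to\infty$.*

The rate in (ii) is the minimax rate of Ingster (1993) for a single function without nuisance components.

**Theorem 7 (Relative efficiency).** *For every sample, $\operatorname{tr}C^2\ge\operatorname{tr}\Delta^4$. Under (A1), (A2) and (A6), their ratio exceeds a fixed number larger than one with probability tending to one.*

*Suppose in addition that (A3) and (A4) hold, $N=o(n)$ and $h\propto n^{-\omega}$. Let the law of $X_d$ be fixed, and let $g_n$ be a multiple of a fixed nonzero Hölder function $g_0$ with $E\{g_0(X_d)|W\}=0$. Then, for every $p\ge0$, the Pitman efficiency is*

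$$\operatorname{ARE}(q_n,\lambda_n)=\Big\{1+\frac{4(I_2-I_3)}{I_4}\Big\}^{1/(2-\omega)}>1.$$

## 5 Numerical Constants for GLR and LF Tests

Let $K(u)=\frac34(1-u^2)_+$, and let $\mathcal K$ be the function with Fourier transform $\varphi$. Then $I_1=\mathcal K(0)$ and $I_2=\int\mathcal K^2$. The support of $\mathcal K$ is $[-2,2]$. With $t=|x|/2\le1$, polynomial integration gives

$$\mathcal K(x)=\begin{cases}\frac35(1-5t^2+5t^3-t^5),&p=0,\\[2pt]\frac6{35}(6-70t^2+105t^3-56t^5+15t^7),&p=1.\end{cases}$$

The inequalities $I_2^2/I_1<I_3<I_2$ yield the last two columns below.

| $p$ | $I_1$ | $I_2$ | $I_2/I_1$ | $c_C$ | $c_{\Delta^2}$ |
|---|---|---|---|---|---|
| 0 | 3/5 | 167/385 | 0.723 | $>0.13$ | $>0.04$ |
| 1 | 36/35 | 4152/5005 | 0.807 | $>0.60$ | $>0.35$ |

Thus the threshold in Theorem 4(ii) is exact for both fits.

As an illustration, take independent uniform covariates and local linear fits with common bandwidth $h\asymp n^{-1/5}$. The classical constants are valid for $d=o(n^{7/10})$, even if every nuisance component is nonzero, provided that the second derivatives are uniformly bounded. For $n^{7/10}\lesssim d=o(n^{4/5})$ they fail even when all components vanish. The calibration (6) remains valid up to a small constant multiple of $n^{4/5}$ covariates, as long as $\sum_{j<d}\|m_j''\|_\infty^2=o(n^{7/10})$.

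## 6 Summary and Conclusions

The Wilks phenomenon for simplified smooth backfitting persists when the nuisance degrees of freedom are proportional to $n$. The scaling constants then depend on the observed design, but not on the nuisance functions or the error law. The classical constants are valid when $N=o(nh^{1/2})$, and in general no further.

Assumption (A1) concerns the density of $X_d$ given all other covariates, whereas Chatla (2022) imposes conditions only on univariate and bivariate densities. For fixed $d$, (A1) follows from the customary assumption that the joint density is bounded above and below. We have not shown that the conditions $b_n^2=o(h^{1/2})$ and $Nb_n^2h^{1/2}\to0$ are necessary. Heteroscedastic errors are not covered.

# Supplementary Material

## S1 Notation and Cited Results

We drop the subscript $d$ from $Z_d$, $\hat M_d$, $P_d$, $H_d$, $v_d$ and $\kappa_{d,x}$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. A function of the covariates is identified with its vector of sample values, and $m=\alpha_0+\sum_{j<d}m_j$. The $e_i$ are the unit vectors of $\mathbb R^n$.

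Let $J_0$ be (4) with the sums restricted to $j<d$, and put $\mathbf Z\beta=\sum_{j<d}Z_j\beta_j$. Let $\iota$ be the constant function $(1,0,\dots,0)^T$. Define

$$(U\beta)(x)=\langle\kappa_x,\beta\rangle,\qquad G_k=Z^*R^kZ,\qquad\varepsilon_n=(nh^2)^{-1/2},$$

$$T=P+G_1+\iota\otimes\iota=\hat M-Z^*SZ+\iota\otimes\iota.$$

Note that $\varepsilon_n=o(h^{-1/2})$. By (A2),

$$|\kappa_x(z)|+\|\kappa_x\|^2+\int|\kappa_x(z)|^2dx\lesssim h^{-1},\qquad\|U\|\lesssim1,\qquad\int_0^1K_h(z,x)vv^Tdx\asymp I.\tag{S1}$$

The last lower bound holds for all $z\in[0,1]$ because at least half of each kernel window lies in $[0,1]$.

We use two published results.

**Quadratic forms** (de Jong, 1987, Theorem 5.2). Under (A4), let $A_n$ be nonrandom and symmetric with zero diagonal, and suppose that $\|A_n\|^2/\operatorname{tr}A_n^2\to0$. Then $\epsilon^TA_n\epsilon/\{\sigma^2(2\operatorname{tr}A_n^2)^{1/2}\}$ is asymptotically standard normal.

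**Matrix series** (Tropp, 2015, Theorem 4.1.1). For $q\times q$ matrices $A_i$ and independent random signs,

$$E\Big\|\sum\pm A_i\Big\|\le(2\log2q)^{1/2}\max\Big(\Big\|\sum A_iA_i^*\Big\|,\Big\|\sum A_i^*A_i\Big\|\Big)^{1/2}.\tag{S2}$$

The argument of Rudelson (1999) gives the following consequence. Let $\Upsilon_1,\dots,\Upsilon_n\ge0$ be independent operators of rank at most $n$. Suppose that $\|\Upsilon_i\|\le a\le n/\log n$ and $\|n^{-1}\sum E\Upsilon_i\|\lesssim1$. Then

$$E\Big\|n^{-1}\sum(\Upsilon_i-E\Upsilon_i)\Big\|\lesssim(a\log n/n)^{1/2}.\tag{S3}$$

Indeed, symmetrize and apply (S2) on the span of the ranges. The left side $x$ then satisfies $x\lesssim(a\log n/n)^{1/2}(1+x)^{1/2}$.

## S2 Required Lemmas and Proofs

**Lemma 1.** *The following hold for every sample.*

*(i) The matrices $R$ and $R_1$ are well defined and symmetric, $0\le R_1\le R\le I$, and $R\mathbf 1=0$. If $\hat\beta(y)$ minimizes $J_0(y,\cdot)$, then*

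$$J_0(y,\beta)=y^TRy+J_0(0,\beta-\hat\beta(y)),\qquad y^TSy=\max_\beta\{2y^T\mathbf Z\beta-J_0(0,\beta)\}.\tag{S4}$$

*(ii) We have $\operatorname{tr}\Delta\le\operatorname{tr}H$, $\operatorname{tr}S\le\sum_{j<d}\operatorname{tr}H_j$ and $\operatorname{tr}H_j\le2\|K\|_\infty(p_j+1)/h_j$.*

*(iii) If $T$ is invertible, then $\Delta=RZT^{-1}Z^*R$.*

*Proof.* (i) We take (4) over all $\beta_j$ with $\langle\beta_j,\hat M_j\beta_j\rangle<\infty$. Its stationarity equations are

$$\hat M_j\beta_j=Z_j^*\Big(y-\sum_{l\ne j}Z_l\beta_l\Big).$$

Given a solution of (3), they are solved by $\beta_j=\hat M_j^-Z_j^*(y-\sum_{l\ne j}\hat m_l)$, and then $Z_j\beta_j=\hat m_j$. Expanding the quadratic criterion at this point gives (S4) and the uniqueness of the fitted sum.

Stationarity also shows that $y'^TSy$ is the bilinear form of $J_0(0,\cdot)$ evaluated at $\hat\beta(y')$ and $\hat\beta(y)$, so $S$ is symmetric. The same holds for the full model. Adding a covariate cannot increase the minimum, and constants are fitted without penalty.

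(ii) Profiling out the nuisance components leaves $(y-Z\beta)^TR(y-Z\beta)+\langle\beta,P\beta\rangle$. Choose a minimizer $\beta$ linearly in $y$, and put $u=Z\beta$. Then

$$(P+G_1)\beta=Z^*Ry,\qquad\Delta y=Ru,\qquad y^T\Delta y=\langle\beta,P\beta\rangle+u^TRu.\tag{S5}$$

Let $y$ lie in the span of the eigenvectors of $\Delta$ with eigenvalues at least $\lambda\in(0,1]$. On this span $y\mapsto u$ is injective, and $u^TRu\ge\|\Delta y\|^2\ge\lambda y^T\Delta y$. Hence $(1-\lambda)\|u\|^2\ge\lambda\langle\beta,P\beta\rangle$, which means that $\|u\|^2\ge\lambda\langle\beta,\hat M\beta\rangle$.

Cauchy–Schwarz gives $\|u\|^4\le(u^THu)\langle\beta,\hat M\beta\rangle$, so $u^THu\ge\lambda\|u\|^2$. By the Courant–Fischer theorem, each ordered eigenvalue of $\Delta$ is at most the corresponding eigenvalue of $H$. Adding the covariates one at a time bounds $\operatorname{tr}S$. Finally, $\operatorname{tr}H_j\le\sup K_{h_j}\int\operatorname{tr}(\hat M_j^-\hat M_j)\,dz$.

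(iii) We have $P\iota=0$ and $RZ\iota=0$. Thus $T\iota=\iota$ and $Z^*Ry\perp\iota$. Hence $\beta=T^{-1}Z^*Ry$ is orthogonal to $\iota$ and solves (S5). ∎

**Lemma 2.** *Let $a=a_0+\sum_{j<d}a_j$ and $b^2=\vartheta\sum_{j<d}[a_j]_{s_j}^2h_j^{2s_j}$, where $s_j\le p_j+1$. There are a nonrandom $\beta^0$ and a nonrandom additive function $\delta$ such that*

$$a=\delta+\mathbf Z\beta^0,\qquad Ea^TRa\le EJ_0(a,\beta^0)\le2nb^2,\qquad\|\delta\|_\infty^2\le4db^2.$$

*For a function $g$ of $X_d$ and $s\le p+1$, we have $g^TR_1g\le n[g]_s^2h^{2s}$.*

*Proof.* Let $n^{-1/2}\beta_j^0(z)^Tv_j(z,x)$ be the Taylor polynomial of $a_j$ at $z$ of degree $\lceil s_j\rceil-1$. For $|x-z|\le h_j$ it is within $\ell_j=[a_j]_{s_j}h_j^{s_j}$ of $a_j(x)$. Therefore $\delta_j(x)=a_j(x)-n^{-1/2}\langle\kappa_{j,x},\beta_j^0\rangle$ is bounded by $\ell_j$, and

$$\sum_i\delta_j(X_{ij})^2+\langle\beta_j^0,P_j\beta_j^0\rangle\le n\ell_j^2.$$

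Applied to the single component $g$, this proves the last claim. For the others, put $\delta=\sum_j(\delta_j-E\delta_j)$ and absorb the constants in $\beta_1^0$. Then $E\delta^2\le b^2$ and $\|\delta\|_\infty\le2\sum\ell_j$. ∎

In Lemmas 3 and 4 we condition on $W_1,\dots,W_n$ with $\operatorname{tr}R\ge cn$. All bounds are uniform over such values. A bar denotes conditional expectation, and $M$ is the conditional expectation of $\hat M$. For a nonrandom symmetric matrix $B$ with $0\le B\le I$, put

$$Q=Z^*BZ,\qquad f_B=n^{-1}\sum_iB_{ii}f(\cdot|W_i).$$

**Lemma 3.** *Assume (A1) and (A2).*

*(i) We have $0\le\bar Q\le U^*f_IU\le M$, $\|\bar Q\|_2^2\lesssim1/h$ and $\|\bar Q-U^*f_BU\|_1\lesssim1$.*

*(ii) We have $\|Q-\bar Q\|_2=O_p(\varepsilon_n)$, and $\operatorname{tr}\{Y(Q-\bar Q)\}=O_p(\varepsilon_n\|Y\|)$ for nonrandom operators $Y$.*

*(iii) We have $\|Q-\bar Q\|+\|\hat M-M\|=o_p(1)$.*

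*(iv) We have $M\asymp I$ and $\bar T\asymp I$. With probability tending to one, $\hat M\asymp I$, $T\asymp I$ and $\operatorname{tr}\Delta^4\gtrsim1/h$.*

*(v) For $q=3,4$, we have $\sum_i\|Z^*Be_i\|^q=O_p\{1+n(nh)^{-q/2}\}$.*

*Proof.* Write $\kappa_i=\kappa_{X_{id}}=\bar\kappa_i+\xi_i$. The $\xi_i$ are independent and centred. By (S1), $\|\bar\kappa_i\|\lesssim1$, $\|\xi_i\|^2\lesssim1/h$ and $\|E\kappa_i\otimes\kappa_i\|\lesssim1$.

(i) The ordering follows from $Q\le Z^*Z\le\hat M$, and $\|\bar Q\|_2^2\le\|\bar Q\|\operatorname{tr}\bar Q\lesssim1/h$. Also

$$\bar Q-U^*f_BU=n^{-1}\sum_{i,l}B_{il}\bar\kappa_i\otimes\bar\kappa_l-n^{-1}\sum_iB_{ii}\bar\kappa_i\otimes\bar\kappa_i.$$

Both sums are nonnegative operators with bounded trace.

(ii) Let $\pi_i=\sum_{l\ne i}B_{il}\bar\kappa_l$, so that $\sum\|\pi_i\|^2\lesssim n$. Then

$$n(Q-\bar Q)=\sum_iB_{ii}(\kappa_i\otimes\kappa_i-E\kappa_i\otimes\kappa_i)+\sum_i(\xi_i\otimes\pi_i+\pi_i\otimes\xi_i)+\sum_{i\ne l}B_{il}\xi_i\otimes\xi_l.\tag{S6}$$

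Within each sum the terms are uncorrelated, once $(i,l)$ is paired with $(l,i)$. The three second moments are therefore $O(n/h^2)$, $O(n/h)$ and $O(\|B\|_2^2/h^2)=O(n/h^2)$. The same calculation applies to the trace, since $|\operatorname{tr}\{Y(a\otimes b)\}|\le\|Y\|\|a\|\|b\|$.

(iii) Bernstein's inequality on a grid of mesh $n^{-3}$, with the Lipschitz property of $K$, gives $\|\hat M-M\|=O_p\{(\log n/nh)^{1/2}\}$. The first sum in (S6) has norm $o_p(n)$ by (S3). So has the second, by its second moment.

The third sum is four times the average of $\sum_{i\in\mathcal I}\xi_i\otimes\eta_i$ over all subsets $\mathcal I\subset\{1,\dots,n\}$, where $\eta_i=\sum_{l\notin\mathcal I}B_{il}\xi_l$. Since $\sum_lB_{il}^2\le1$, the bounded differences inequality gives $E\max_i\|\eta_i\|^2\lesssim h^{-1}\log n$. Moreover $\sum_{i\in\mathcal I}\eta_i\otimes\eta_i\le\sum_l\xi_l\otimes\xi_l$, and the latter has expected norm $O(n)$ by (S3).

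Now condition on the $\eta_i$, symmetrize, and apply (S2) in dimension at most $2n$. This gives

$$E\Big\|\sum_{i\in\mathcal I}\xi_i\otimes\eta_i\Big\|\lesssim(n/h)^{1/2}\log n=o(n).$$

(iv) The bounds on $M$ and the upper bound on $\bar T$ follow from (S1). Put $g=U\beta$ and $g^\circ=\int_0^1g$. Let $V_x$ be the variance of $\beta(z)^Tv(z,x)$ under $K_h(z,x)dz$. By (A1), $\langle\beta,\bar P\beta\rangle\gtrsim\int V_x\,dx$ and

$$\langle\beta,\bar G_1\beta\rangle\ge n^{-1}\sum_iR_{ii}\operatorname{var}\{g(X_{id})|W_i\}\gtrsim\int(g-g^\circ)^2.$$

The sum of the two integrals is

$$\iint K_h(z,x)\{(\beta-g^\circ\iota)^Tv\}^2dx\,dz\gtrsim\|\beta-g^\circ\iota\|^2\ge\|\beta\|^2-\langle\iota,\beta\rangle^2.$$

Hence $\bar T\gtrsim I$. Part (iii) transfers the bounds to $\hat M$ and $T$.

Next, $\operatorname{tr}\Delta^2=\|T^{-1/2}G_2T^{-1/2}\|_2^2\gtrsim\|G_2\|_2^2$ and $f_{R^2}\gtrsim(\operatorname{tr}R/n)^2\gtrsim1$. The upper left block of $U^*U$ has a kernel with integral one, supported on $|z-z'|\le2h$. Thus $\|U^*U\|_2^2\ge1/(4h)$. Parts (i) and (ii) now give $\operatorname{tr}\Delta^2\gtrsim1/h$. Hölder's inequality and Lemma 1 give $\operatorname{tr}\Delta^4\ge(\operatorname{tr}\Delta^2)^3/(\operatorname{tr}\Delta)^2\gtrsim1/h$.

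(v) Write $Z^*Be_i=n^{-1/2}\sum_lB_{il}\bar\kappa_l+n^{-1/2}\sum_lB_{il}\xi_l$. The squared norms of the first terms sum to $O(1)$. Each second term has fourth moment $O\{(nh)^{-2}\}$. ∎

The next lemma is a trace formula of the type studied by Kac, Murdock and Szegő (1953), here for random operators and with an explicit remainder.

**Lemma 4.** *Assume (A1), (A2) and (A6). For fixed positive integers $k_1,\dots,k_r$,*

$$\operatorname{tr}(T^{-1}G_{k_1}\cdots T^{-1}G_{k_r})=\langle t_{k_1}\cdots t_{k_r}\psi^r\rangle+O_p(1+\varepsilon_n^2).$$

*Proof.* Steps 1 and 2 replace the operators by their expectations, and Step 3 evaluates the resulting trace.

**Step 1: the case $r\ge2$.** Consider more generally $\operatorname{tr}\prod_iT_i^{-1}Q_i$, where $T_i\in\{T,\hat M\}$ and each $Q_i$ is as in Lemma 3. Put $\Theta_i=\bar T_i^{-1}\bar Q_i$. Then

$$T_i^{-1}Q_i-\Theta_i=T_i^{-1}E_i,\qquad E_i=(Q_i-\bar Q_i)-(T_i-\bar T_i)\Theta_i.$$

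We have $E(\hat M-M)^2\lesssim(nh)^{-1}I$. With Lemma 3(ii), this gives

$$\|(T_i-\bar T_i)Y\|_2=O_p(\varepsilon_n)\quad\text{for nonrandom }Y\text{ with }\|Y\|\lesssim1,\ \|Y\|_2^2\lesssim1/h.\tag{S7}$$

In particular $\|E_i\|_2=O_p(\varepsilon_n)$. When the product is expanded around $\prod\Theta_i$, the terms containing at least two of the $E_i$ have trace $O_p(\varepsilon_n^2)$.

A term containing exactly one is $\operatorname{tr}(YT_i^{-1}E_i)$, where $Y=\Theta_{i+1}\cdots\Theta_{i-1}$ in cyclic order. By (S7), replacing $T_i^{-1}$ by $\bar T_i^{-1}$ costs $O_p(\varepsilon_n^2)$. By Lemma 3(ii), what remains is $O_p(\varepsilon_n)$, apart from $\operatorname{tr}\{\Theta_iY\bar T_i^{-1}(\hat M-M)\}$.

To bound this last term, write $\hat M=n^{-1}\sum_lM_l$ as the average of its independent summands. For any $Q$ as in Lemma 3 we have $\bar Q^2\lesssim U^*U$, so

$$\|M_l^{1/2}M^{-1}\bar Q\|_2^2\lesssim\iint K_h(z,X_{ld})|\kappa_x(z)|^2dx\,dz\lesssim1/h.$$

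Also $\|M_l^{1/2}M^{-1}\iota\|\lesssim1$. The identity

$$\bar T_i^{-1}\bar Q=M^{-1}\{\bar Q+(M-\bar T_i)\bar T_i^{-1}\bar Q\}$$

now gives $\|M_l^{1/2}\bar T_i^{-1}\bar Q\|_2^2\lesssim1/h$. The operator $\Theta_iY\bar T_i^{-1}$ begins with $\bar T_i^{-1}\bar Q_i$ and ends with $\bar Q_{i-1}\bar T_i^{-1}$, with a bounded factor between them. Hence $|\operatorname{tr}(\Theta_iY\bar T_i^{-1}M_l)|\lesssim1/h$. The centred average over $l$ is therefore $O_p(\varepsilon_n)$.

**Step 2: the case $r=1$.** We have

$$\operatorname{tr}(T^{-1}Q)=\operatorname{tr}(\hat M^{-1}Q)+\operatorname{tr}(\hat M^{-1}Z^*SZ\,T^{-1}Q)+O_p(1),$$

and the same identity holds for the expected operators. Step 1 covers the second trace.

The first trace is $\int\operatorname{tr}\{\hat M(z)^{-1}Q(z,z)\}dz$, where $Q(z,z')$ is the kernel of $Q$. Here $|\bar Q(z,z)|\lesssim1/h$. Evaluating (S6) at $(z,z)$ shows that $Q(z,z)$ has variance $O\{(nh^3)^{-1}\}$. Thus

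$$E_0(z)=(Q-\bar Q)(z,z)-(\hat M-M)(z)M(z)^{-1}\bar Q(z,z)$$

has second moment $O\{(nh^3)^{-1}\}$. The error to be bounded is $\int\operatorname{tr}(\hat M^{-1}E_0)\,dz$. Replacing $\hat M^{-1}$ by $M^{-1}$ costs $O_p\{(nh)^{-1/2}(nh^3)^{-1/2}\}=O_p(\varepsilon_n^2)$. What remains is $\operatorname{tr}\{M^{-1}(Q-\bar Q)\}$ minus a centred average of independent terms of size $O(1/h)$. Both are $O_p(\varepsilon_n)$.

**Step 3: the deterministic trace.** Put $V=f_I^{1/2}UM^{-1/2}$ and $H_*=VV^*$. Then $\|V\|\le1$ and $\|V\|_2^2\lesssim1/h$. By Lemma 3(i), up to errors of bounded trace norm,

$$\bar T=M^{1/2}\{I-V^*(1-t_1)V\}M^{1/2},\qquad\bar G_k=M^{1/2}V^*t_kVM^{1/2}.$$

The $t_k$ are uniformly Lipschitz with values in $[0,1]$, and $1-t_1\le\varrho$ for a constant $\varrho\in(0,1)$. Up to $O(1)$, the trace is therefore

$$\operatorname{tr}\prod_{i=1}^r\Big[\sum_{q\ge0}H_*\{(1-t_1)H_*\}^q\,t_{k_i}\Big].\tag{S8}$$

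We need two estimates. First, let $a$ be Lipschitz. The kernel of $aV-Va$ is $\{a(x)-a(z)\}V(x,z)$, which vanishes for $|x-z|>h$. Hence

$$\|aH_*-H_*a\|_1\le2h[a]_1\|V\|_2^2\lesssim[a]_1.\tag{S9}$$

Second, let $\Gamma=(\int u^{k+l}K(u)du)_{k,l=0}^p$. Let $V_0$ be the operator on the whole line with kernel $h^{-1}K\{(x-z)/h\}v(z,x)^T\Gamma^{-1/2}$. Then $F=V_0V_0^*$ is the convolution operator with Fourier multiplier $\varphi(h\omega)$. Extend $H_*$ by zero outside $[0,1]$.

For $z\in[2h,1-2h]$ we have $M(z)=f_I(z)\Gamma+O(h)$. So $V-V_0$, restricted to these $z$, has Hilbert–Schmidt norm $O(h^{1/2})$. The other values of $z$ that contribute to $H_*$ or $1_{[0,1]}F$ form a set of length $O(h)$. On that set $V$ and $V_0$ have bounded Hilbert–Schmidt norms. It follows that $\|H_*-1_{[0,1]}F\|_1\lesssim1$.

Since $H_*1_{[0,1]}=H_*$, telescoping gives $\|H_*^\ell-1_{[0,1]}F^\ell\|_1\lesssim\ell$. Therefore

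$$\operatorname{tr}(aH_*^\ell)=h^{-1}I_\ell\int_0^1a+O(\ell\|a\|_\infty).\tag{S10}$$

Now expand (S8). At most $\ell^r$ terms contain $\ell$ factors $H_*$, and each of them contains $\ell-r$ factors $1-t_1$. Move all multipliers to the left by (S9), and apply (S10). The error per term is $O(\ell^2\varrho^{\ell-r-1})$, so the total error is $O(1)$. The main terms form $r$ geometric series whose product integrates to $\langle t_{k_1}\cdots t_{k_r}\psi^r\rangle$. ∎

**Lemma 5.** *Under (A1)–(A3), $\|Z^*Rm\|^2+\|Z^*R^2m\|^2=o_p(h^{-1/2})$. Under (A3)(c), also $\max_iS_{ii}=O_p(N/n)$.*

*Proof.* Let $k\in\{1,2\}$ and $f_x=(f(x|W_i))_{i\le n}$. Lemma 2 gives $\|R^km\|^2\le m^TRm=O_p(nb_n^2)$. Split $\kappa_i=U^*f(\cdot|W_i)+\xi_i$ and take the conditional variance of the second part. This gives

$$\|Z^*R^km\|^2\lesssim\frac1n\int_0^1(f_x^TR^km)^2dx+O_p(b_n^2/h).\tag{S11}$$

The last term is $o_p(h^{-1/2})$. The first term vanishes in case (a), because $R\mathbf 1=0$. It is always $O_p(nb_n^2)$, which settles case (b).

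In case (c), write $f_x=a_x+u_x$. We have $(a_x^TR^km)^2\le(a_x^TRa_x)(m^TRm)$. By Lemma 2, the contribution of $a_x$ to (S11) is $O_p(n\gamma_n^2b_n^2)$.

To treat $u_x$, we first show that, with probability tending to one,

$$u^TSu\lesssim\|\mathbf Z^*u\|^2\quad\text{for all }u\in\mathbb R^n.\tag{S12}$$

Constants can be moved between components without changing $\mathbf Z\beta$ or $J_0$. In (S4) we may therefore require that $g_j(x)=\langle\kappa_{j,x},\beta_j\rangle$ satisfy $Eg_j(X_j)=0$ for $j\ge2$. On this subspace, (A3)(c) and (S1) give

$$EJ_0(0,\beta)=E\Big(\sum_jg_j\Big)^2+\sum_j\{\langle\beta_j,E\hat M_j\beta_j\rangle-Eg_j^2\}\gtrsim\sum_j\langle\beta_j,E\hat M_j\beta_j\rangle\gtrsim\|\beta\|^2.$$

Let $\Sigma=E\mathbf Z^*\mathbf Z$. Apply (S3), with $a\asymp N$, to $(I+\Sigma)^{-1/2}\mathbf Z^*\mathbf Z(I+\Sigma)^{-1/2}$ and to $\bigoplus_jZ_j^*Z_j$. Bernstein's inequality gives $\max_j\|\hat M_j-E\hat M_j\|=o_p(1)$, because $nh_j\ge n/N$ and $d\le N$. Together these bounds show that, uniformly in $\beta$,

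$$|J_0(0,\beta)-EJ_0(0,\beta)|\le o_p(1)\{\|\beta\|^2+\langle\beta,\Sigma\beta\rangle\}.$$

Since $\langle\beta,\Sigma\beta\rangle\le EJ_0(0,\beta)$, we obtain $J_0(0,\beta)\gtrsim\|\beta\|^2$ on the subspace. Now (S4) gives (S12). Taking $u=e_i$ bounds $S_{ii}$.

The function $u_x$ has bounded second moment and is orthogonal to all additive functions. With $\delta$ from Lemma 2 applied to $m$, it follows that

$$E\|\mathbf Z^*u_x\|^2\lesssim N,\qquad E(u_x^T\delta)^2\lesssim nNb_n^2.$$

Furthermore $R^km=\delta+\mathbf Z\beta^{(k)}$, where $\beta^{(1)}=\beta^0-\hat\beta(m)$ and $\beta^{(2)}=\beta^{(1)}-\hat\beta(Rm)$. By (S4), $J_0(0,\beta^{(k)})=O_p(nb_n^2)$ and

$$(u_x^T\mathbf Z\beta^{(k)})^2\le(u_x^TSu_x)J_0(0,\beta^{(k)}).$$

By (S12), the contribution of $u_x$ to (S11) is $O_p(Nb_n^2)$. ∎

### Proof of Theorems 1 and 2

Let $A\in\{C,\Delta^2\}$, so that $\|A\|\le1$.

**(i) Orders of the traces.** We have

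$$C=\Delta R+R\Delta-\Delta^2=\Delta^2+\Delta R_1+R_1\Delta.$$

Hence $\operatorname{tr}\Delta^2\le\operatorname{tr}C\le2\operatorname{tr}\Delta$, $\|C\|_2\le3\|\Delta\|_2$, and

$$\operatorname{tr}C^2=\operatorname{tr}\Delta^4+4\operatorname{tr}(\Delta^3R_1)+\|\Delta R_1+R_1\Delta\|_2^2\ge\operatorname{tr}\Delta^4.\tag{S13}$$

By Lemmas 1 and 3, with probability tending to one, $\operatorname{tr}A\asymp\operatorname{tr}A^2\asymp1/h$ and $\operatorname{tr}D\ge(\operatorname{tr}R_1)^2/n\gtrsim n$. In particular $\nu_A\asymp1/h$.

**(ii) The stochastic term.** Lemma 1(iii) gives $|A_{ii}|\lesssim\|Z^*Re_i\|^2+\|Z^*R^2e_i\|^2$. By Lemma 3(v),

$$\sum_iA_{ii}^2=O_p(1+\varepsilon_n^2)=o_p(1/h).$$

Thus $\sum A_{ii}(\epsilon_i^2-\sigma^2)=o_p(h^{-1/2})$. De Jong's theorem applies to the off-diagonal part, conditionally on $\mathcal X$, along subsequences on which its condition holds almost surely.

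Put $A'=A-(\operatorname{tr}A/\operatorname{tr}D)D$. Since $\epsilon^TD\epsilon-\sigma^2\operatorname{tr}D=O_p(n^{1/2})$, we have $\epsilon^TA'\epsilon=\epsilon^TA\epsilon-\sigma^2\operatorname{tr}A+O_p(\varepsilon_n)$. Hence the conditional law of

$$\zeta_n=\frac{\epsilon^TA'\epsilon}{\sigma^2(2\operatorname{tr}A^2)^{1/2}}$$

converges in probability to $N(0,1)$.

**(iii) Expansion.** Let $y=\theta+\epsilon$, where $\theta$ depends only on $\mathcal X$ and $\|R_1\theta\|^2=o_p(n)$. Then $y^TDy=\sigma^2\operatorname{tr}D\,\{1+o_p(1)\}$. Since $\mathcal T_A-\mu_A=ny^TA'y/y^TDy$,

$$\frac{\mathcal T_A-\mu_A}{\sigma_A}=\{1+o_p(1)\}\Big[\zeta_n+\frac{\theta^TA'\theta+O_p(\|A'\theta\|)}{\sigma^2(2\operatorname{tr}A^2)^{1/2}}\Big].\tag{S14}$$

Under $H_0$ we have $\theta=m$ and $\|R_1m\|^2\le m^TRm=O_p(nb_n^2)$. Lemmas 1(iii) and 5 give

$$|m^TA'm|+\|A'm\|^2\lesssim\|Z^*Rm\|^2+\|Z^*R^2m\|^2+\frac{\|R_1m\|^2}{nh}=o_p(h^{-1/2}).\tag{S15}$$

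This proves (5). Relation (6) follows because $(r_A\mathcal T_A-\nu_A)/(2\nu_A)^{1/2}=(\mathcal T_A-\mu_A)/\sigma_A$ and $\nu_A\to\infty$ in probability.

**(iv) General losses.** For $q=3,4$, Lemma 3(v) gives

$$E\Big\{\sum_i|(\Delta\epsilon)_i|^q\,\Big|\,\mathcal X\Big\}\lesssim\sum_i\{(\Delta^2)_{ii}\}^{q/2}=O_p\{1+n(nh)^{-q/2}\}.$$

When $nh^2\to\infty$, this is $o_p(h^{-1/2})$ for $q=3$ and $O_p(1)$ for $q=4$. In particular $\|\Delta\epsilon\|_\infty=O_p(1)$.

Write $\Delta m=Z\beta-SZ\beta$ with $\beta=T^{-1}Z^*Rm$. Then $\|\beta\|=o_p(h^{-1/4})$ and

$$\|\Delta m\|_\infty\lesssim\{(nh)^{-1/2}+\max_iS_{ii}^{1/2}\}\|\beta\|.$$

So either $L(z)\lesssim z^2$ on $\mathbb R$, or $\|\Delta y\|_\infty=O_p(1)$. In both cases $|L(z)-z^2|\le O_p(1)\min(|z|^3,z^2)$ at all points $z=(\Delta y)_i$. The total difference from the quadratic loss is at most

$$O_p(1)\Big\{\sum_i|(\Delta\epsilon)_i|^3+\|\Delta m\|^2\Big\}=o_p(h^{-1/2}).$$

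The last assertion of Theorem 2 follows from Lemma 5. ∎

### Proof of Theorem 3

Denote the trace in Lemma 4 by $\tau(k_1,\dots,k_r)$. Lemma 1(iii) and cyclicity of the trace give

$$\operatorname{tr}\Delta^2=\tau(2,2),\qquad\operatorname{tr}\Delta^4=\tau(2,2,2,2),\qquad\operatorname{tr}C=2\tau(3)-\tau(2,2),$$

$$\operatorname{tr}C^2=2\tau(3,3)+2\tau(2,4)-4\tau(2,2,3)+\tau(2,2,2,2).$$

Apply Lemma 4. Finally, $\operatorname{tr}R^2-\operatorname{tr}D=\operatorname{tr}C=O(1/h)$. ∎

### Proof of Theorem 4

(i) By (A1) and Lemma 1, $0\le1-t_k(x)\lesssim n^{-1}\operatorname{tr}(I-R^k)\lesssim N/n$. Likewise $\operatorname{tr}D/n=1+O(N/n)$. The integrands in Theorem 3 are Lipschitz in $(t_1,\dots,t_4)$ with constant $O(\varphi)$. Whenever $N=o(n)$, we therefore have

$$\mu_A-\mu_A^0=O_p\{1+N/(nh)\},\qquad\sigma_A/\sigma_A^0\xrightarrow{p}1.$$

The first difference is $o_p(h^{-1/2})$ when $N=o(nh^{1/2})$.

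(ii) Let $R_{(j)}$ be the residual matrix for the first $j$ covariates, and let $k\le3$. For $j\ge2$, expand $\operatorname{tr}(R_{(j-1)}^k-R_{(j)}^k)$ into products of $R_{(j-1)}$ and $R_{(j-1)}-R_{(j)}$. Apply Lemma 4 with $X_j$ as the tested covariate. All the corresponding functions $t_l$ are $1+o(1)$, so

$$h\operatorname{tr}(R_{(j-1)}^k-R_{(j)}^k)\xrightarrow{p}\frac1{2\pi}\int\{1-(1-\varphi)^k\},$$

uniformly in $j$. By Lemma 1 the left side is bounded, so the convergence also holds uniformly in $L^1$. The first covariate contributes $O(1/h)$ to the trace. Summing over $j<d$ and writing $x=d/(nh)$ gives, up to $o_p(x)$,

$$t_1=1-xI_1,\qquad t_2=1-x(2I_1-I_2),\qquad t_3=1-x(3I_1-3I_2+I_3).$$

Since $d\to\infty$, the errors $1+(nh^2)^{-1}$ in Theorem 3 are $o(x/h)$ provided that $x/h\to\infty$. We show that under independence the term $1$ may be disregarded, in the following precise sense: it contributes an additional $O_p(1)$ to $\mu_A$, and this is how the expansion in the theorem is to be read when $d=O(nh^2)$. As $\sigma_A\asymp h^{-1/2}$, such a term has no effect on any distributional conclusion. Theorem 3 thus gives

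$$\mu_{\Delta^2}=t_2\langle\psi^2\rangle+o_p(x/h)+O_p(1),\qquad\mu_C=2\frac{t_3}{t_2}\langle\psi\rangle-\mu_{\Delta^2}+o_p(x/h)+O_p(1).$$

Also $h\langle\psi\rangle=I_1+xI_1I_2+o_p(x)$ and $h\langle\psi^2\rangle=I_2+2xI_1I_3+o_p(x)$. Substitution yields

$$\mu_A=\mu_A^0+\{c_A+o_p(1)\}\frac d{nh^2}+O_p(1).\tag{S16}$$

This is the expansion in the theorem. Its last term is absorbed in the $o_p$ term when $d/(nh^2)\to\infty$, which includes the whole range $d\gtrsim nh^{3/2}$, and must be retained otherwise.

The inequalities $I_2^2/I_1<I_3<I_2$ imply

$$c_{\Delta^2}>3I_2^2-2I_1I_2,\qquad c_C>4I_1I_2-2I_1^2-I_2^2.$$

Both right sides are nonnegative for $2/3\le I_2/I_1\le1$. By (S16), $(\mu_A-\mu_A^0)/\sigma_A^0$ then equals a positive multiple of $\{1+o_p(1)\}d/(nh^{3/2})$, plus $o_p(1)$. The remaining claims follow from (5). ∎

### Proof of Theorem 5

Sufficiency in (i) follows from (A3)(c), because $b_n\asymp h^s$ and $\gamma_n\asymp h^{s'}$.

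For the other claims, put $s=s'=p+1$ in (ii), and let $\eta_n=nh^{2(s+s')}$. We work along a subsequence on which $\eta_nh^{1/2}$ is bounded away from zero. Then $b_n^2/h=o(h^{-1/2})=o(\eta_n)$.

In both examples $m_1=h^{s-s'}u$. Put $w_k=u^TR^ku/n$ and $g(x)=x-1/2$. We verify below that $w_1\asymp h^{2s'}$ with probability tending to one. The splitting used for (S11) gives

$$Z^*R^km=n^{1/2}h^{s-s'}w_kU^*g+o_p(\eta_n^{1/2}),\qquad k=1,2.$$

By Lemma 1(iii), $m^T\Delta m$ and $\|A'm\|^2$ are $O_p(\eta_n)$, and

$$m^TCm=2\frac{w_2}{w_1}m^T\Delta m-\|\Delta m\|^2+o_p(\eta_n).\tag{S17}$$

Since $p\ge1$, we have $R_1g=0$. Also $E\{g(X_2)|W\}=u(W)/12$. Hence

$$g^T\Delta m=g^TRm=nh^{s-s'}w_1/12+O_p(n^{1/2}b_n).$$

As $\|g\|^2\le n$, this gives $m^T\Delta m\ge\|\Delta m\|^2\gtrsim\eta_n$ with probability tending to one. By (S14), the standardized LF statistic is shifted upwards by an amount of order $\eta_nh^{1/2}$. It remains to evaluate $w_1$ and $w_2$.

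(i) Let $\chi(w)=\cos(2\pi\ell w)$. The function $w\mapsto\kappa_{1,w}(z)$ has supremum and total variation $O(1/h)$. Integration by parts gives $|\int\kappa_{1,w}(z)\chi(w)dw|\lesssim1/\omega_0$. Thus

$$\chi^TH_1\chi\lesssim\|Z_1^*\chi\|^2\lesssim n/\omega_0^2+O_p(1/h).$$

For large $\omega_0$ we get $\chi^TH_1\chi\le\|\chi\|^2/4$ with probability tending to one. Therefore $3w_0/4\le w_1\le w_0\asymp h^{2s'}$, and $w_2/w_1\ge w_1/w_0\ge3/4$. By (S17), $m^TCm\ge\|\Delta m\|^2/2+o_p(\eta_n)$. Both shifts are bounded away from zero, so (5) fails.

(ii) The residual of the local fit to $u$ at $z$ is $h^{p+1}\hat q_z\{(W_i-z)/h\}$, where $\hat q_z$ is a monic polynomial of degree $p+1$. Hence

$$w_1=\frac{h^{2p+2}}n\sum_i\int K_h(z,W_i)\,\hat q_z^2\,dz,\qquad(Ru)_i=h^{p+1}\int K_h(z,W_i)\,\hat q_z\,dz,$$

with $\hat q_z$ evaluated at $(W_i-z)/h$. As in Lemma 3, the local Gram matrices of degree $p+1$ are uniformly bounded above and below with probability tending to one. So $w_1\asymp h^{2p+2}$, and the coefficients of $\hat q_z$ are uniformly bounded.

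On $[2h,1-2h]$, the polynomial $\hat q_z$ converges uniformly in probability to the monic orthogonal polynomial $q$ of degree $p+1$ for the weight $K$. Since $\int Kq=0$, we have $(Ru)_i=o_p(h^{p+1})$ uniformly over $W_i\in[3h,1-3h]$. The other observations form a fraction $O_p(h)$ of the sample. Thus $w_2=o_p(w_1)$, and (S17) gives

$$m^TCm=-\|\Delta m\|^2+o_p(\eta_n).$$

The shift in (S14) tends to $+\infty$ for the LF statistic and to $-\infty$ for the GLR statistic. ∎

### Proof of Theorem 6

Put $a_n=n[g_n]_s^2h^{2s}$, so that $\|R_1g\|^2\le a_n=o(n)$ by Lemma 2. We have

$$g^TCg=\|Rg\|^2-\|R_1g\|^2,\qquad g^T\Delta^2g=\|Rg-R_1g\|^2.$$

Take $\theta=m+g$ in (S14). By (S15), the numerator there is

$$\|Rg\|^2+O_p(a_n+a_n^{1/2}\|g\|)+o_p(h^{-1/2}+h^{-1/4}\|g\|).$$

Since $\|g\|^2=O_p(n\rho_n^2)$, part (i) follows.

In part (ii), $a_n\lesssim h^{-1/2}=o(n\rho_n^2)$, so the remainders are $o_p(n\rho_n^2)$. Condition on $W_1,\dots,W_n$, and write $g=\bar g+\tilde g$, where $\bar g$ is the conditional mean. By (A1), $\bar g_i^2\lesssim\rho_n^2$. The $\tilde g_i$ are independent and bounded, with variances of exact order $\rho_n^2$.

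The conditional mean of $\|Rg\|^2$ is therefore at least a constant times $\rho_n^2\operatorname{tr}R^2\gtrsim n\rho_n^2$. The terms $\bar g^TR^2\tilde g$ and $\tilde g^TR^2\tilde g$ have conditional variances $O(n\rho_n^2)$. Hence $\|Rg\|^2\gtrsim n\rho_n^2$ with probability tending to one, and (S14) tends to infinity. ∎

### Proof of Theorem 7

The first inequality is (S13). For each $x$, the $t_k(x)$ are the moments of a probability measure on the spectrum of $R$. Hence $t_2^2\le t_1t_3$ and $t_k\ge t_1^k\gtrsim1$. Also $\psi\ge\varphi$ and $1-t_1\psi\ge1-\varphi$. Lemma 4 gives

$$\operatorname{tr}(\Delta^3R_1)=\langle t_2^2\psi^3(t_3-t_2^2\psi)\rangle+o_p(1/h),$$

and the main term is at least a constant times $(I_3-I_4)/h$. Since $\operatorname{tr}\Delta^4\lesssim1/h$, the second claim follows from (S13).

Under the additional conditions, $E(g_0^TSg_0|W_1,\dots,W_n)\lesssim\operatorname{tr}S=o(n)$. Thus $\|Rg\|^2=n\rho_n^2\{1+o_p(1)\}$. By Theorems 3 and 6, the noncentrality parameters of the GLR and LF tests are asymptotic to

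$$\frac{n\rho_n^2h^{1/2}}{\sigma^2\{2(4I_2-4I_3+I_4)\}^{1/2}}\qquad\text{and}\qquad\frac{n\rho_n^2h^{1/2}}{\sigma^2(2I_4)^{1/2}}.$$

Sample sizes $n_\lambda$ and $n_q$ therefore give the same nontrivial limiting power against the same alternative exactly when

$$(n_\lambda/n_q)^{2-\omega}\to\frac{4I_2-4I_3+I_4}{I_4}.$$

This is the stated efficiency, and it exceeds one because $I_2>I_3$. ∎
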